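# Covariance-Free Sparse Bayesian Learning in the Long Run: Exact Support Recovery and Loss of the Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance-free expectation-maximization (CoFEM) accelerates sparse Bayesian learning (SBL) by estimating posterior variances from $K$ random probes. Since the estimates are unbiased, CoFEM has been viewed as a faster route to the answer of exact EM. We ask where it goes when it is left running, and find that it goes elsewhere, however large $K$ is. Consider $N$ Gaussian compressed measurements of a $d$-sparse signal with noise precision $\beta$, and let the M-Step prune any coordinate whose estimated second moment is nonpositive. If $\beta\gtrsim N$ and $\sqrt N\log^{3/2}N\lesssim d\le\rho N$ for a small constant $\rho$, then CoFEM reaches the exact support from its default initialization and keeps it forever. In the same setting, every stationary point of the SBL objective has order $N$ false positives, and its squared error is larger by a factor of order at least $N/d$. If instead $\beta\lesssim\sqrt N$ and $d\asymp N$, then for every $K$ and every initialization, CoFEM eventually does essentially no better than the zero vector. The order $\sqrt N$ is sharp. Finally, for any dictionary, the iterates can converge only on a set of mutually orthogonal columns.

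## I. Introduction

In sparse coding, one observes
$$y=\Phi z^*+\varepsilon \tag{1}$$
for a known dictionary $\Phi\in\mathbb R^{N\times D}$ and wishes to recover the sparse vector $z^*$. *Sparse Bayesian learning* (SBL) gives each coordinate a Gaussian prior and fits the prior variances by maximum marginal likelihood [2], [3]. Its standard solver is expectation-maximization (EM), which needs the diagonal of a $D\times D$ posterior covariance at every iteration.

Lin, Song, Bilgic and Ba [1] removed this bottleneck with *covariance-free EM* (CoFEM), which estimates the diagonal from $K$ Rademacher probes [4]. Over their runs of a few dozen iterations, CoFEM is as accurate as EM and much faster. Their theory concerns the limit of infinitely many iterations. It assumes that the iterates converge, and then bounds the limiting variance of the estimator independently of the dimension.

This leaves open what the iterates do in that limit. The probes are redrawn at each iteration, so every probe pattern eventually occurs, while a pruned coordinate never returns. We show that the probe noise therefore acts as a variable selection rule of its own.

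### A. Contributions

*General dictionaries (Section III):* Almost surely, the convergence assumed in [1] can hold only when the surviving columns are orthogonal. In a solvable case, the probes raise SBL's selection threshold on the $z$-score from $1$ to $1+\sqrt\lambda$, where $\lambda$ is an $\ell_1$ measure of collinearity. This threshold does not depend on $K$.

*Exact support recovery (Section IV-A):* For Gaussian compressed sensing at low noise, CoFEM removes every false coordinate in finite time and never removes a true one. It needs no threshold or tuning parameter. No stationary point of the objective that CoFEM was designed to optimize has the correct support.

*Loss of the signal (Section IV-B):* When the noise precision is below order $\sqrt N$, no number of probes and no initialization prevents CoFEM from eventually losing the signal.

## II. Sparse Bayesian Learning

### A. Generative Model

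SBL posits $z\sim\mathcal N(0,\Gamma)$ and $y\mid z\sim\mathcal N(\Phi z,\beta^{-1}I)$, where $\Gamma=\mathrm{diag}\{\gamma\}$ and $\gamma\in[0,\infty)^D$. The precisions used in [1] are $\alpha_j=1/\gamma_j$. An index $j$ is *active* if $\gamma_j>0$ and *pruned* otherwise. The posterior has covariance and mean
$$\Sigma=(\beta\Phi^\top\Phi+\Gamma^{-1})^{-1},\qquad \mu=\beta\Sigma\Phi^\top y. \tag{2}$$
Here and below, such inverses are taken on the active set and padded with zeros. Both $\Sigma$ and $\mu$ are continuous in $\gamma$. SBL seeks to maximize the evidence $p(y\mid\gamma)$.

### B. EM and Its Covariance-Free Version

EM replaces $\gamma_j$ by $\mu_j^2+\Sigma_{jj}$. CoFEM draws fresh independent probes $p_1,\dots,p_K$ uniformly from $\{\pm1\}^D$ and replaces $\Sigma_{jj}$ by
$$\frac1K\sum_{k=1}^K p_{k,j}(\Sigma p_k)_j=\Sigma_{jj}+\xi_j,\qquad \xi_j:=\frac1K\sum_{k=1}^K\sum_{i\ne j}\Sigma_{ij}\,p_{k,i}p_{k,j}. \tag{3}$$
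For fixed $j$, the products $p_{k,i}p_{k,j}$ in $\xi_j$ are independent uniform signs. The default initialization is $\gamma^{(1)}=(1,\dots,1)$. We assume that all linear systems are solved exactly.

The estimated second moment $m_j=\mu_j^2+\Sigma_{jj}+\xi_j$ can be nonpositive, a case that Algorithm 1 of [1] does not treat. The M-Step maximizes $\log\alpha_j-\alpha_jm_j$. When $m_j\le0$, this function is increasing, so the maximizer is $\alpha_j=\infty$. We therefore take CoFEM to be the Markov chain
$$\gamma_j^+=\max\{0,\ \mu_j^2+\Sigma_{jj}+\xi_j\}. \tag{4}$$
It agrees with the algorithm in [1] for as long as that algorithm produces valid precisions.

### C. Previous Analyses

The bounds of [1] are conditional on convergence. The follow-up [5] bounds the error of a single Monte Carlo EM gradient at a fixed parameter value. Like [6], it uses posterior samples in place of Eq. (3). The convergence theory of Monte Carlo EM [7] lets the sample size grow and concludes that the iterates approach stationary points. None of these results locates the iterates of Eq. (4) for a fixed $K$.

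For exact SBL, the coordinatewise pruning rule is due to Faul and Tipping [8]. Rudy and Sapsis [9] showed for orthogonal dictionaries that the false positive rate does not vanish with the noise, and they proposed thresholds and regularizers to reduce it. Xiao and Slock [10] describe stationary points for Gaussian dictionaries under regularity assumptions on the stationary branch. Our Proposition 3 is an elementary counterpart of these results that covers all stationary points.

It is classical that unbiased multiplicative noise can cause extinction [11]. Stochastic EM has been used to drop mixture components [12], and gradient noise is known to drive stochastic gradient descent toward sparse models [13], [14]. We are not aware of an earlier analysis of this effect for CoFEM, or of a proof that Monte Carlo error in an E-Step yields support recovery where the exact objective does not.

## III. CoFEM for General Dictionaries

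The variance of $\xi_j$ is set by the $\ell_2$ norm of the off-diagonal part of row $j$ of $\Sigma$. Our starting point is that the long run is governed by its $\ell_1$ norm.

**Lemma 1.** *For any $\Phi$, $y$, $K$ and $\gamma^{(1)}$, almost surely, at all but finitely many iterations every active $j$ satisfies*
$$\sum_{i\ne j}|\Sigma_{ij}|<\mu_j^2+\Sigma_{jj}. \tag{5}$$

*Proof.* Given the past, $\xi_j=-\sum_{i\ne j}|\Sigma_{ij}|$ with probability at least $2^{-KD}$. If Eq. (5) fails for an active $j$, this event prunes $j$. At most $D$ prunings can occur, so the expected number of iterations at which Eq. (5) fails is at most $D2^{KD}$. ∎

### A. Convergence Forces Orthogonality

**Proposition 1.** *For any $\Phi$, $y$ and $K$, almost surely on the event that $\gamma^{(t)}$ converges to some $\hat\gamma\in[0,\infty)^D$, the columns $\phi_j$ of $\Phi$ with $\hat\gamma_j>0$ are mutually orthogonal.*

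*Proof.* Each of the two events $\xi_j=\pm\sum_{i\ne j}|\Sigma_{ij}|$ has conditional probability at least $2^{-KD}$, so each occurs infinitely often. If $\hat\gamma_j>0$, then eventually $\xi_j=\gamma_j^+-\mu_j^2-\Sigma_{jj}$, and this quantity converges. Hence $\sum_{i\ne j}|\hat\Sigma_{ij}|=0$ for the limiting covariance $\hat\Sigma$. Thus $\hat\Sigma$ is diagonal on its active set, and so is its inverse in Eq. (2). ∎

The proof does not use the truncation in Eq. (4). For a Gaussian dictionary, it shows that the convergence property in Definition 1 of [1] can hold only with at most one active coordinate.

### B. A Solvable Case

The next example shows that the probes change the selected model even when the truncation never acts. Let $\Phi=[\Phi_{\mathcal S}\mid\phi_j]$ have full column rank. Hold $\alpha_i=0$ for $i\in\mathcal S$ and update only $\gamma_j$, starting from a positive value. Let $P$ project onto the orthogonal complement of the range of $\Phi_{\mathcal S}$, and set
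$$x:=\beta\|P\phi_j\|^2\gamma_j,\qquad \zeta:=\frac{\sqrt\beta\,\phi_j^\top Py}{\|P\phi_j\|},\qquad \lambda:=\|\Phi_{\mathcal S}^\dagger\phi_j\|_1.$$
Here $\zeta$ is the usual $z$-score, and $\lambda$ is the quantity in Tropp's exact recovery condition [15]. Exact SBL keeps $j$ if and only if $|\zeta|>1$ [8].

**Proposition 2.** *Let $0<\lambda<1$ and $K\ge1$. If $|\zeta|<1+\sqrt\lambda$, then almost surely $x^{(t)}\to0$ geometrically. If $|\zeta|\ge1+\sqrt\lambda$ and $x^{(1)}\ge\sqrt\lambda$, then $x^{(t)}\ge\sqrt\lambda$ for all $t$.*

*Proof.* Block inversion gives $\Sigma_{jj}=\gamma_j/(1+x)$, $\Sigma_{\mathcal S,j}=-\Sigma_{jj}\Phi_{\mathcal S}^\dagger\phi_j$ and $\mu_j=\beta\Sigma_{jj}\phi_j^\top Py$. Hence
$$x^+=F(x,\omega):=\frac{\zeta^2x^2}{(1+x)^2}+\frac{(1+\omega)x}{1+x},$$
where the variables $\omega\in[-\lambda,\lambda]$ are i.i.d. and symmetric, with an atom at $-\lambda$. The map $F$ is positive and increases in both arguments. Also, $F(x,-\lambda)\ge x$ if and only if $\zeta^2\ge(1+x)(x+\lambda)/x$. The right side has minimum $(1+\sqrt\lambda)^2$, attained at $x=\sqrt\lambda$. This proves the second claim.

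Now let $|\zeta|<1+\sqrt\lambda$, so that $\sup_xF(x,-\lambda)/x<1$. By Jensen's inequality, there is an $x_0>0$ with $\mathbb E\log(1+\omega+\zeta^2x_0)<0$. Since $x^{(t)}\le\zeta^2+2$ for $t\ge2$, a fixed number of consecutive draws $\omega=-\lambda$ brings $x$ below $x_0$. Below $x_0$, we have $x^+\le x(1+\omega+\zeta^2x_0)$, and a random walk with negative drift stays nonpositive with positive probability. The conditional probability of geometric decay is therefore bounded below at all times. By Lévy's zero-one law, geometric decay is almost sure. ∎

## IV. Theoretical Analysis for Compressed Sensing

We now turn to the dense Gaussian dictionaries used in the simulations of [1].

**Definition 1 (Gaussian Sensing Model).** *Fix $r>1$ and $b\ge1$, and let $N\to\infty$ with $D/N\to r$. In Eq. (1), the entries of $\Phi$ are i.i.d. $\mathcal N(0,1/N)$, and $\varepsilon\sim\mathcal N(0,\beta^{-1}I)$ is independent of $\Phi$. The vector $z^*$ is deterministic. Its support $\mathcal S$ has size $d\in[\sqrt N,N/4]$, and $1/b\le|z_j^*|\le b$ for $j\in\mathcal S$. The algorithm uses the true $\beta$.*

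**Notation.** Let $\mathcal U$ be the complement of $\mathcal S$. The *oracle estimate* $\hat z$ equals $\Phi_{\mathcal S}^\dagger y$ on $\mathcal S$ and zero on $\mathcal U$. Unmarked norms are Euclidean or spectral, and $\|v\|_M^2:=v^\top Mv$. The constants $c,C>0$ may change between occurrences and depend only on $r$ and $b$ unless stated otherwise. "With high probability" means with probability tending to one as $N\to\infty$.

### A. A Theory of Exact Support Recovery

**Theorem 1.** *There are constants $\rho,C_0>0$ with the following property. Suppose that*
$$C_0\sqrt N\log^{3/2}N\le d\le\rho N,\qquad C_0N\le\beta\le e^{N^{1/3}},\qquad K\ge C_0\log^3\beta,$$
*and start CoFEM from its default initialization. With high probability, simultaneously for all $t\ge T_*:=\exp\big(C_0K(N/d)\log^2N\big)$, the active set of $\gamma^{(t)}$ is exactly $\mathcal S$ and*
$$\|\mu^{(t)}-\hat z\|\le C\sqrt d/\beta,\qquad \|\mu^{(t)}-z^*\|^2\le Cd/\beta. \tag{6}$$

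The proof is given in Appendix B. The next result, proved in Appendix C, shows that exact SBL behaves differently.

**Proposition 3.** *There are constants $\rho,c>0$ such that the following holds with high probability for $d\le\rho N$ and any $\beta>0$. Every Karush–Kuhn–Tucker (KKT) point of the evidence has at least $cN$ active indices in $\mathcal U$ and satisfies $\|\mu-z^*\|^2\ge cN/\beta$. This includes the limit of any convergent run of exact EM from a positive initialization.*

Three consequences are worth noting.

1. The squared error of CoFEM is smaller than that of every stationary point by a factor of order at least $N/d$, which can be nearly $\sqrt N$.
2. Theorem 1 puts no upper bound on $K$. Over any fixed horizon, CoFEM tends to EM as $K\to\infty$, so the limits in $K$ and $t$ cannot be exchanged.
3. Nonpositive second moments do occur with high probability, so some rule for handling them is necessary.

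The proof has three stages. First, the variances on $\mathcal U$ fall to the noise level within $O(\log\beta)$ iterations. Second, a Lyapunov function keeps them there, with failure probability $e^{-cKN}$ per iteration. Third, in *every* such state that has an active false coordinate, one of these is pruned with probability at least $e^{-CK(N/d)\log^2N}$. Both exponents are linear in $K$, so pruning comes before failure however large $K$ is.

For $d\asymp N$ and polylogarithmic $K$, the time $T_*$ is quasi-polynomial. It is far longer than the runs in [1], so there is no conflict with those experiments.

### B. A Theory of Signal Loss

At higher noise levels, true coordinates are exposed to the same mechanism.

**Theorem 2.** *Fix $\rho_0>0$ and $\epsilon\in(0,1)$, and let $d\ge\rho_0N$. There are $c_0,C_0>0$, depending only on $r,b,\rho_0,\epsilon$, such that the following hold with high probability over $(\Phi,\varepsilon)$.*

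*(a) If $1\le\beta\le c_0\sqrt N$, then for every $K\ge1$ and every $\gamma^{(1)}\in[0,\infty)^D$, almost surely*
$$\liminf_{t\to\infty}\frac{\|\mu^{(t)}-z^*\|}{\|z^*\|}\ge1-\epsilon.$$

*(b) If $\beta\ge C_0\sqrt N$ and $\gamma_j^{(1)}=(z_j^*)^2$ for all $j$, then for every $K$, every sequence of probes and every $t$, the active set is $\mathcal S$ and Eq. (6) holds.*

Part (a) covers every fixed $\beta\ge1$ once $N$ is large, and it applies even if CoFEM starts at the truth. When $d/N$ is small, these dictionaries have a small restricted isometry constant. That property underlies the dimension-free variance bound of [1], but it does not control the long run. Part (b) shows that the order $\sqrt N$ in (a) cannot be improved. The proof is given in Appendix D.

## V. Conclusion

In the long run, CoFEM is a different estimator from SBL. At low noise it attains the exact support and the oracle error, and no stationary point of the evidence has that support. Below a noise precision of order $\sqrt N$, it loses the signal.

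Several questions remain open. We have not determined the behavior from the default initialization when $\sqrt N\ll\beta\ll N$, and we give no lower bound on the recovery time. Theorems 1 and 2 concern exact linear solves and the M-Step in Eq. (4). They do not cover other safeguards, such as clipping the variance estimate alone.

## Appendix A: Preliminary Estimates

In all appendices we work in units of the noise. We multiply $y,z^*,\hat z,\varepsilon,\mu$ by $\sqrt\beta$ and $\gamma,\Sigma,\xi$ by $\beta$. Eqs. (2)–(4) then hold with unit noise precision, and $\varepsilon\sim\mathcal N(0,I)$. The signal $z:=\sqrt\beta z^*$ satisfies $\beta/b^2\le z_j^2\le b^2\beta$ on $\mathcal S$, and the default initialization is $\gamma_j=\beta$. We take $N$ large throughout.

Let $G:=\Phi^\top\Phi$ and $W:=\Phi\Gamma\Phi^\top$. The Woodbury identity gives
$$\mu=\Gamma\Phi^\top(I+W)^{-1}y,\qquad\Sigma_{jj}=\gamma_j(1-h_j),\qquad h_j:=\gamma_j\phi_j^\top(I+W)^{-1}\phi_j\in[0,1]. \tag{7}$$
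For $M\succ0$ and an index set $\mathcal B$, the Schur complement formula reads
$$x^\top\big((M^{-1})_{\mathcal{BB}}\big)^{-1}x=\min\{v^\top Mv:v_{\mathcal B}=x\}. \tag{8}$$

We use two published inequalities for a vector $p$ of independent uniform signs. Their constants are absolute.

* *Hanson–Wright* [16]: for any square matrix $A$ and $\tau>0$,
$$\Pr(|p^\top Ap-\operatorname{tr}A|>\tau)\le2\exp\big(-c\min\{\tau^2/\|A\|_F^2,\ \tau/\|A\|\}\big).$$
* *Montgomery-Smith* [17]: for any vector $a$ and $\tau>0$,
$$\Pr\Big(a^\top p\ge c\inf_{a=a'+a''}\big(\|a'\|_1+\tau\|a''\|\big)\Big)\ge ce^{-C\tau^2}.$$

Let $P$ project onto the orthogonal complement of the range of $\Phi_{\mathcal S}$, and let $\tilde\Phi:=P\Phi_{\mathcal U}$. Let $\Pi$ and $\tilde\Pi$ be the orthogonal projectors onto $\ker\Phi$ and $\ker\tilde\Phi$. Define
$$\kappa:=\frac{D-N}{D},\qquad\tilde\kappa:=\frac{D-N}{D-d},\qquad\psi^j:=\Phi_{\mathcal S}^\dagger\Phi_{\mathcal U}\tilde\Pi e_j\quad(j\in\mathcal U).$$

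**Lemma 2.** *For each fixed $\delta>0$ there is a $\rho_\delta>0$ such that the following hold with high probability.*

* **(G1)** *$\|\Phi\|\le C$, $\max_j\|\phi_j\|^2\le2$ and $N/2\le\|\varepsilon\|^2\le1.1N$. The matrices $\Phi$ and $\tilde\Phi$ have ranks $N$ and $N-d$, and their nonzero singular values are at least $c$.*
* **(G2)** *$\sigma_{\min}(\Phi_{\mathcal B})\ge c$ whenever $|\mathcal B|\le3N/4$.*
* **(G3)** *$\|\Pi_{\mathcal{BB}}-\kappa I\|\le\delta$ whenever $|\mathcal B|\le\rho_\delta N$.*
* **(G4)** *For $j\in\mathcal U$, $|\tilde\Pi_{jj}-\tilde\kappa|\le C\sqrt{\log N/N}$ and $\|\psi^j\|_4\le CN^{-1/4}$.*
* **(G5)** *$\|\Phi^\top P\varepsilon\|_\infty+\|\hat z-z\|_\infty\le C\sqrt{\log N}$ and $\|\hat z-z\|^2\le Cd$.*
* **(G6)** *For $j\in\mathcal U$ and $i\ne j$, $|G_{ij}|+|G_{i\mathcal S}G_{\mathcal Sj}|\le C\sqrt{\log N/N}$ and $d/(2N)\le\|G_{\mathcal Sj}\|^2\le2d/N$.*

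*Proof.* (G1) follows from the standard bounds on extreme singular values of Gaussian matrices [18]. Note that given $\Phi_{\mathcal S}$, the matrix $\tilde\Phi$ is an $(N-d)\times(D-d)$ Gaussian matrix in a suitable basis.

(G2) is the erasure robustness of Gaussian frames [19]. By [20, Prop. 10.4], $\Pr(\sigma_{\min}(\Phi_{\mathcal B})\le1/(4e\tau))\le\tau^{-N/4}$ for $\tau\ge1$ and $|\mathcal B|\le 3N/4$. Take $\tau$ large and sum over at most $2^D$ sets.

For a fixed unit vector $v$, the variable $v^\top\Pi v$ has a beta distribution with mean $\kappa$. It deviates from $\kappa$ by more than $\tau$ with probability at most $2e^{-c\tau^2N}$. The net argument of [21] gives (G3), and the same tail bound for $\tilde\Pi$ gives the first part of (G4).

Given $\Phi_{\mathcal S}$, the matrix $\Phi_{\mathcal S}^\dagger\Phi_{\mathcal U}$ is independent of $\tilde\Phi$. So given $(\Phi_{\mathcal S},\tilde\Phi)$, the vector $\psi^j$ is centered Gaussian with covariance $\tilde\Pi_{jj}G_{\mathcal{SS}}^{-1}/N\preceq(C/N)I$. Hence $\mathbb E\|\psi^j\|_4\le CN^{-1/4}$. By Gaussian concentration, the norm exceeds its mean by $N^{-1/4}$ with probability at most $e^{-c\sqrt N}$. This completes (G4).

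For (G5), condition on $\Phi$ and use $\hat z_{\mathcal S}-z_{\mathcal S}=\Phi_{\mathcal S}^\dagger\varepsilon$. For (G6), both $G_{ij}$ and $G_{i\mathcal S}G_{\mathcal Sj}$ are inner products of $\phi_j$ with independent vectors of bounded norm. Finally, given $\phi_j$, the variable $\|G_{\mathcal Sj}\|^2$ is distributed as $\|\phi_j\|^2\chi_d^2/N$. ∎

We now fix $(\Phi,\varepsilon)$ satisfying Lemma 2, for the value of $\delta$ chosen in the proof of Lemma 4. Let $n:=\lfloor N/2\rfloor$, and let $g=g(\gamma)$ be one plus the $n$-th largest entry of $\gamma_{\mathcal U}$. When all of $\mathcal S$ is active, we write
$$\mu=z-f+w,\qquad f:=\Sigma\Gamma^{-1}z,\qquad w:=\Sigma\Phi^\top\varepsilon,\qquad E:=\|f\|_{\Sigma^{-1}}^2,\qquad H:=\|z\|_{\Gamma^{-1}}^2.$$

**Lemma 3.** *For every $\gamma$, we have $\|\Sigma\|\le Cg$, and $1/\Sigma_{jj}\le2+1/\gamma_j$ for active $j$. If all of $\mathcal S$ is active, then*
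$$\|f\|_{\Gamma^{-1}}^2\le E\le H,\qquad\|f\|^2\le CgE,$$
$$\|w\|_{\Gamma^{-1}}^2\le\|\varepsilon\|^2\min\{1/4,\ 1/\lambda_{\min}(W)\},\qquad\|w\|^2\le C\big(N+g\|w\|_{\Gamma^{-1}}^2\big).$$

*Proof.* Let $\mathcal B$ consist of $\mathcal S$ and the indices of the $n$ largest entries of $\gamma_{\mathcal U}$. For $v$ supported on the active set, (G1) and (G2) give $\|v_{\mathcal B}\|\le C(\|\Phi v\|+\|v_{\mathcal B^c}\|)$. Since $\gamma_j\le g$ outside $\mathcal B$,
$$\|v\|^2\le C\big(\|\Phi v\|^2+g\|v\|_{\Gamma^{-1}}^2\big)\le Cg\|v\|_{\Sigma^{-1}}^2. \tag{9}$$
This bounds $\|\Sigma\|$ and $\|f\|$. The bound on $1/\Sigma_{jj}$ is Eq. (8) with $v=e_j$, and the inequalities for $E$ follow from $\Sigma\preceq\Gamma$. Finally, $\Phi w=W(I+W)^{-1}\varepsilon$ and $\|w\|_{\Gamma^{-1}}^2=\varepsilon^\top W(I+W)^{-2}\varepsilon$. These identities and Eq. (9) give the bounds on $w$. ∎

## Appendix B: Proof of Theorem 1

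Call $\gamma$ *anchored* if $\gamma_j\ge z_j^2/8$ for all $j\in\mathcal S$. Lemmas 4–6 assume the hypotheses of Theorem 1, with $\rho$ small enough and $C_0$ large enough.

### 1) Reaching the Noise Level

**Lemma 4.** *With high probability, within $C\log\beta$ iterations CoFEM reaches an anchored state with $\sum_{j\in\mathcal U}\gamma_j\le CN$.*

*Proof.* Let $\ell$ and $m$ be the minimum and the mean of $\gamma_{\mathcal U}$. Call a state *flat* if
$$\ell\ge\ell_*,\qquad m\le(1+\delta_1)\ell,\qquad\min_{j\in\mathcal S}\gamma_j\ge\ell/2.$$
We choose constants in the following order: first a small $\delta$; then $\delta_1\le\delta/4$ with $\delta_1D/\delta\le\rho_\delta N/2$; then small $\delta_2$, $\rho$ and $1/\ell_*$; and last $C_0$. The initial state is flat, with $\ell=m=\beta$.

In a flat state, $g\le C\ell$, $W\succeq c\ell I$ and $\Sigma\succeq(G+2I/\ell)^{-1}\succeq\ell\Pi/2$. Lemma 3 and (G3) give
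$$c\ell\le\Sigma_{jj}\le\|\Sigma\|\le C\ell,\qquad\|f\|^2\le C\ell E,\qquad\|w\|^2\le CN. \tag{10}$$
Put $\eta:=\delta_2/\log\beta$. By Hoeffding's inequality and Eq. (10), a step from a flat state satisfies
$$|\xi_j|\le\eta\Sigma_{jj}\quad\text{for all }j \tag{11}$$
with probability at least $1-2De^{-c\eta^2K}$. Since $K\ge C_0\log^3\beta$ and $\beta\ge N$, we may assume Eq. (11) at every flat state among the first $C\log\beta$. Since $\log\beta\le N^{1/3}$, (G4) also gives $|\tilde\Pi_{jj}/\tilde\kappa-1|\le\eta$. Steps 1–3 analyze one iteration from a flat state.

*Step 1: The block $\Sigma_{\mathcal{SS}}$ is nearly diagonal.* By Eq. (8), $(\Sigma_{\mathcal{SS}})^{-1}=\Gamma_{\mathcal S}^{-1}+Q$, where
$$x^\top Qx=\min\Big\{\|\Phi v\|^2+\sum_{j\in\mathcal U}v_j^2/\gamma_j:\ v_{\mathcal S}=x\Big\}.$$
With $q:=(1/\kappa-1)/\ell$, we claim that
$$(1-C\delta)qI\preceq Q\preceq(1+C\delta)qI. \tag{12}$$
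For the upper bound, take $v=\Pi_{\cdot,\mathcal S}(\Pi_{\mathcal{SS}})^{-1}x$. Then $\Phi v=0$, $v_{\mathcal S}=x$ and $\|v_{\mathcal U}\|^2=x^\top(\Pi_{\mathcal{SS}})^{-1}x-\|x\|^2$. Now use (G3) and $\gamma_j\ge\ell$ on $\mathcal U$.

For the lower bound, let $\ell':=(1+\delta)\ell$ and $\mathcal B:=\mathcal S\cup\{j\in\mathcal U:\gamma_j>\ell'\}$. Then $|\mathcal B|\le d+\delta_1D/\delta\le\rho_\delta N$. By (G1), $(G+I/\ell')^{-1}\preceq\ell'\Pi+CI$, so its $\mathcal{BB}$ block is at most $\ell'(\kappa+2\delta)I$ once $\ell_*$ is large. By Eq. (8), every $v$ with $v_{\mathcal S}=x$ satisfies
$$\|\Phi v\|^2+\sum_{j\in\mathcal U}\frac{v_j^2}{\gamma_j}\ge v^\top\Big(G+\frac I{\ell'}\Big)v-\frac{\|v_{\mathcal B}\|^2}{\ell'}\ge\Big(\frac1{\kappa+2\delta}-1\Big)\frac{\|v_{\mathcal B}\|^2}{\ell'}.$$
Since $\|v_{\mathcal B}\|\ge\|x\|$, Eq. (12) follows. Thus $\Sigma_{\mathcal{SS}}$ lies within a factor $1\pm C\delta$ of $\mathrm{diag}\{\gamma_j/(1+q\gamma_j)\}$ in the semidefinite order.

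*Step 2: The true coordinates.* For $j\in\mathcal S$, let $u_j:=z_j^2/\gamma_j$. Put $Z:=\sum_{j\in\mathcal S}(u_j-2)_+$, so that $H\le2d+Z$. By Step 1,
$$E\le(1+C\delta)\sum_{j\in\mathcal S}\frac{u_j}{1+q\gamma_j}.$$
Flatness gives $1/(1+q\gamma_j)\le\kappa_1:=2\kappa/(1+\kappa)<1$. A term with $u_j\ge2/\delta$ is therefore at most $\kappa_1(u_j-2)/(1-\delta)$. Any other term is at most $u_j^2/(qz_j^2)\le C\delta^{-2}\ell/\beta$. Hence
$$E\le(1+C\delta)\kappa_1Z+C\delta^{-2}d\ell/\beta. \tag{13}$$
By Cauchy–Schwarz,
$$z_j^2\le(\mu_j^2+\Sigma_{jj})\big(1+(f_j-w_j)^2/\Sigma_{jj}\big).$$
By Eq. (11), $\gamma_j^+\ge(1-\eta)(\mu_j^2+\Sigma_{jj})$. Also $f_{\mathcal S}^\top(\Sigma_{\mathcal{SS}})^{-1}f_{\mathcal S}=E$, because $z$ is supported on $\mathcal S$. Step 1 and Eq. (10) then give
$$Z^+\le\frac1{1-\eta}\sum_{j\in\mathcal S}\frac{(f_j-w_j)^2}{\Sigma_{jj}}\le(1+C\delta)E+\frac{CN}{\delta\ell}. \tag{14}$$
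Moreover, $1/\Sigma_{jj}\le1/\gamma_j+Q_{jj}$ for $j\in\mathcal S$, so
$$\ell/\gamma_j^+\le(1+C\delta)(1+1/\kappa)\qquad(j\in\mathcal S). \tag{15}$$

Now fix $\delta$ so small that three conditions hold: $(1+\delta)\kappa$ is bounded away from $1$ from below; the right side of Eq. (15) is at most $2/((1+\delta)\kappa)$; and Eqs. (13) and (14) combine into
$$Z^+\le\kappa_2Z+C(d\ell/\beta+N/\ell) \tag{16}$$
with a constant $\kappa_2<1$. From here on, $\delta$ is absorbed into $C$.

*Step 3: The false coordinates.* We have
$$\Sigma_{\mathcal{UU}}\preceq(\tilde\Phi^\top\tilde\Phi+\Gamma_{\mathcal U}^{-1})^{-1}\preceq\tilde\Pi\Gamma_{\mathcal U}\tilde\Pi+(\tilde\Phi^\top\tilde\Phi)^\dagger.$$
The first inequality follows from Eq. (8). For the second, consider estimating $x\sim\mathcal N(0,\Gamma_{\mathcal U})$ from $\tilde\Phi x+\mathcal N(0,I)$. The middle matrix is the error covariance of the posterior mean, which is optimal, and the last is that of the linear estimator $\tilde\Phi^\dagger$. Taking traces and using Eqs. (10) and (11) gives
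$$m^+\le\tilde\kappa m\,(1+C\eta+C/\ell+CE/N). \tag{17}$$

For a lower bound, fix $j\in\mathcal U$ and let $v_{\mathcal U}=\tilde\Pi e_j/\tilde\Pi_{jj}$ and $v_{\mathcal S}=-\psi^j/\tilde\Pi_{jj}$. Then $v_j=1$ and $\Phi v=0$. By Eq. (8) and Cauchy–Schwarz,
$$\frac1{\Sigma_{jj}}\le\frac1{\ell\,\tilde\Pi_{jj}}+C\|\psi^j\|_4^2\Big(\sum_{i\in\mathcal S}\gamma_i^{-2}\Big)^{1/2}.$$
Here $\gamma_i^{-2}\le(2/\ell)(b^2u_i/\beta)$. So (G4) and Eq. (11) give
$$\ell^+\ge\tilde\kappa\ell\,\Big(1-C\eta-C\sqrt{\ell H/(\beta N)}\Big). \tag{18}$$

*Step 4: Induction.* Suppose that states $1,\dots,t$ are flat and that $\ell_{s+1}\le(1+\delta)\kappa\ell_s$ for $s<t$. Then $t\le C\log\beta$, and summing geometric series gives
$$\sum_{s\le t}\sqrt{\ell_s/\beta}\le C,\qquad\sum_{s\le t}1/\ell_s\le C/\ell_*.$$
Let $\omega:=\rho+1/\ell_*$. Since $Z_1\le b^2d$, Eqs. (16) and (13) give $\sum_{s\le t}(Z_s+E_s)\le C\omega N$, and hence $H_s\le C\omega N$. The relative error terms in Eqs. (17) and (18), summed over $s\le t$, are thus at most $C(\delta_2+\sqrt\omega)$.

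For $\delta_2$ and $\omega$ small enough, and because $m_1=\ell_1$, we obtain $m_{t+1}\le(1+\delta_1)\ell_{t+1}$ and
$$\tilde\kappa\ell_t/2\le\ell_{t+1}\le m_{t+1}\le(1+\delta_1)^2\tilde\kappa\ell_t\le(1+\delta)\kappa\ell_t.$$
The last inequality uses $\tilde\kappa\le\kappa/(1-\rho)$. By Eq. (15), $\gamma_j^{(t+1)}\ge\ell_{t+1}/2$ on $\mathcal S$. The induction therefore continues until $\ell_{t+1}<\ell_*$.

At that step, $m_{t+1}\le2\ell_*$ and $\ell_t\le C\ell_*$. By Eq. (10), $\|\mu^{(t)}-z\|^2\le C\ell_*N$. This is at most $\min_{\mathcal S}z_j^2/4$, because $\beta\ge C_0N$. Hence $\gamma_j^{(t+1)}\ge(\mu_j^{(t)})^2\ge z_j^2/4$ on $\mathcal S$, and state $t+1$ is as required. ∎

### 2) Staying at the Noise Level

We use the potential $V(\gamma):=\sum_{j\in\mathcal U}\gamma_j^\nu$ with a small exponent $\nu$. Such potentials are familiar from reweighted least squares [22]. The idea is to compare two budgets. Fitting the noise increases $\sum_j\gamma_j^+/\gamma_j$ by at most about $N/4$. Shrinkage decreases it by about $N/2$ once $N/2$ variances are large.

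**Lemma 5.** *There are constants $\nu,c_1\in(0,1)$ and $C_1$ such that, from any anchored state, $V(\gamma^+)\le(1-c_1)V(\gamma)+C_1N$ with probability at least $1-e^{-cKN}$.*

*Proof.* Sums over $\mathcal U$ run over active indices. Anchoring gives $H\le8d$. For small $\rho$, Lemma 3 yields
$$\sum_{j\in\mathcal U}\frac{\mu_j^2}{\gamma_j}\le\Big(\sqrt{8d}+\tfrac12\sqrt{1.1N}\Big)^2\le0.3N,\qquad\|\mu-z\|^2\le CgN. \tag{19}$$
By Hölder's inequality, for $\nu$ small enough,
$$\sum_{j\in\mathcal U}\mu_j^2\gamma_j^{\nu-1}\le(0.3N)^{1-\nu}(CgN)^\nu\le0.33Ng^\nu.$$
The exact EM update is $\bar\gamma_j=\gamma_j(1+\mu_j^2/\gamma_j-h_j)$. Let $Y:=\sum_{j\in\mathcal U}\gamma_j^\nu h_j$. Since $(1+x)^\nu\le1+\nu x$,
$$V(\bar\gamma)\le V(\gamma)+\nu\,(0.33Ng^\nu-Y). \tag{20}$$

We next bound $Y$ from below. Let $g\ge2$, $\theta\le1/2$ and $\mathcal J:=\mathcal S\cup\{j\in\mathcal U:\gamma_j\ge\theta g\}$. This set contains $n$ indices with $\gamma_j\ge g/2$. By (G2), $W_{\mathcal J}:=\Phi_{\mathcal J}\Gamma_{\mathcal J}\Phi_{\mathcal J}^\top$ has $n$ eigenvalues of size at least $cg$. Also, $I+W\preceq W_{\mathcal J}+(1+C\theta g)I$. Therefore
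$$\sum_{j\in\mathcal J}h_j=\operatorname{tr}\big((I+W)^{-1}W_{\mathcal J}\big)\ge\frac{n\,cg}{cg+1+C\theta g}\ge0.45N,$$
provided that $\theta$ is a small constant and $g$ exceeds a constant $g_0$. The indices in $\mathcal S$ contribute at most $d\le0.05N$. Decrease $\nu$ so that $\theta^\nu\ge0.9$. Then $Y\ge0.36Ng^\nu$ whenever $g\ge g_0$, so in all cases
$$0.33Ng^\nu\le\tfrac{11}{12}Y+CN.$$
Since $\Sigma_{jj}\le Cg$, we have $h_j\ge1/2$ whenever $\gamma_j\ge2Cg$. Hence $V(\gamma)\le2Y+CNg^\nu\le C(Y+N)$. Eq. (20) now gives, for some constant $c_1>0$,
$$V(\bar\gamma)\le V(\gamma)-\nu Y/12+CN\le(1-2c_1)V(\gamma)+CN. \tag{21}$$

It remains to add the probe noise. For $s\in\{\pm1\}^D$, the sum $s^\top\xi$ is a quadratic form in the $KD$ probe entries. Its matrix has trace zero, spectral norm at most $\|\Sigma\|/K$, and squared Frobenius norm at most $D\|\Sigma\|^2/K$. For $\tau\in(0,1)$, the Hanson–Wright inequality and a union bound over $s$ give
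$$\Pr\big(\|\xi\|_1>\tau D\|\Sigma\|\big)\le2^{D+1}e^{-c\tau^2KD}.$$
Outside this event, subadditivity and concavity of $x^\nu$ give
$$V(\gamma^+)-V(\bar\gamma)\le\sum_j|\xi_j|^\nu\le D(C\tau g)^\nu\le C\tau^\nu\big(V(\gamma)+N\big),$$
where we used $ng^\nu\le n+V(\gamma)$. Fix $\tau$ with $C\tau^\nu\le c_1$ and combine with Eq. (21). The failure probability is at most $e^{-cKN}$ once $K$ exceeds a constant. ∎

Let $\mathcal R$ be the set of anchored states with $V\le LN$. Here $L\ge C_1/c_1$ is a constant large enough for $\mathcal R$ to contain the state reached in Lemma 4. Such an $L$ exists because $\gamma_j^\nu\le1+\gamma_j$.

On $\mathcal R$ we have $g\le C$, and hence
$$\|\Sigma\|\le C,\qquad\|\mu-z\|^2\le CN,\qquad|\xi_j|\le\sqrt D\,\|\Sigma\|\le C\sqrt N.$$
Since $\beta\ge C_0N$, it follows that $\gamma_j^+\ge z_j^2/4-C\sqrt N\ge z_j^2/8$ on $\mathcal S$ for all probes. By Lemma 5, one step leaves $\mathcal R$ with probability at most $e^{-cKN}$.

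### 3) Pruning a False Coordinate

**Lemma 6.** *Let $\gamma\in\mathcal R$, and suppose that the set $\mathcal T$ of active indices in $\mathcal U$ is nonempty. Then the next step prunes an index of $\mathcal T$ with probability at least $q_0:=\exp\big(-CK(N/d)\log^2N\big)$.*

*Proof.* Since $y-\Phi\hat z=P\varepsilon$, we have
$$\mu-\hat z=\Sigma\,\big(\Phi^\top P\varepsilon-\Gamma^{-1}\hat z\big). \tag{22}$$
The vector $\Phi^\top P\varepsilon$ vanishes on $\mathcal S$. Anchoring and (G5) give $\|\Gamma^{-1}\hat z\|^2\le Cd/\beta$. So the active part of the vector in parentheses has squared norm at most $C|\mathcal T|\log N$. Using Lemma 3 and $\|\Sigma\|\le C$,
$$\sum_{j\in\mathcal T}\frac{\mu_j^2}{\Sigma_{jj}}\le2\|\mu-\hat z\|^2+\|\mu-\hat z\|_{\Sigma^{-1}}^2\le C|\mathcal T|\log N.$$
Hence there are a constant $C_2$ and an index $j\in\mathcal T$ with
$$\mu_j^2+\Sigma_{jj}\le C_2\Sigma_{jj}\log N. \tag{23}$$

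Let $a_i:=\Sigma_{ij}/\Sigma_{jj}$ for active $i\ne j$. We bound $a$ from below with a dual vector. Let $v$ equal $G_{\mathcal Sj}$ on $\mathcal S$ and zero elsewhere, and let $u:=(G+\Gamma^{-1})v$ on the active set. Then $(\Sigma u)_j=v_j=0$. By (G6),
$$\Big|\sum_{i\ne j}a_iu_i\Big|=u_j=\|G_{\mathcal Sj}\|^2\ge\frac d{2N}.$$
Since $\gamma_i\ge1$ on $\mathcal S$, (G1) and (G6) give $\|u\|\le C\sqrt{d/N}$ and $|u_i|\le C\sqrt{\log N/N}$ for $i\ne j$. Thus every decomposition $a=a'+a''$ and every $\tau>0$ satisfy
$$\|a'\|_1+\tau\|a''\|\ge c\min\Big\{\frac d{\sqrt{N\log N}},\ \tau\sqrt{\frac dN}\Big\}.$$

Take $\tau$ to be a large constant multiple of $\sqrt{N/d}\,\log N$, and recall that $d\ge C_0\sqrt N\log^{3/2}N$. By Montgomery-Smith's inequality and symmetry, each probe satisfies
$$\sum_{i\ne j}a_i\,p_{k,i}p_{k,j}\le-C_2\log N$$
with probability at least $\exp(-C(N/d)\log^2N)$. If all $K$ probes do so, then $\xi_j\le-C_2\Sigma_{jj}\log N$, and $\gamma_j^+=0$ by Eq. (23). ∎

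### 4) Absorption

**Lemma 7.** *Let $\beta\ge C_0\sqrt N$ with $C_0$ large, and let $K\ge1$. If $\gamma$ is anchored and $\gamma_{\mathcal U}=0$, then $\|\mu-\hat z\|\le C\sqrt{d/\beta}$. Moreover, for all probes, $\gamma^+$ is anchored and $\gamma^+_{\mathcal U}=0$.*

*Proof.* Here $g=1$, so $\|\Sigma\|\le C$, and Eq. (22) gives the first claim. Together with (G5) and $\beta\ge C_0\sqrt N$, it implies $|\mu_j-z_j|\le|z_j|/2$ on $\mathcal S$. Also $|\xi_j|\le C\sqrt d\le z_j^2/8$. Hence $\gamma_j^+\ge z_j^2/8$ on $\mathcal S$. Pruned indices remain pruned. ∎

*Proof of Theorem 1.* By Lemma 4, with high probability the chain enters $\mathcal R$ within $C\log\beta$ iterations. Let $T$ be the number of further steps until it either leaves $\mathcal R$ or has $\gamma_{\mathcal U}=0$. Each of these steps prunes an index with conditional probability at least $q_0$, by Lemma 6. There are at most $D$ prunings, so $\mathbb ET\le D/q_0$.

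With $n_0:=\lceil D^2/q_0\rceil$, Markov's inequality gives $\Pr(T>n_0)\le1/D$. The probability of leaving $\mathcal R$ within $n_0$ steps is at most
$$n_0e^{-cKN}\le2D^2\exp\big(CK(N/d)\log^2N-cKN\big),$$
which tends to zero. So with high probability, the chain reaches an anchored state with $\gamma_{\mathcal U}=0$ by time $C\log\beta+n_0\le T_*$.

Lemma 7 then applies at all later times. In the original units, its bound and (G5) give Eq. (6). ∎

## Appendix C: Proof of Proposition 3

Up to a constant, $-2\log p(y\mid\gamma)$ equals $\mathcal L:=\log\det(I+W)+y^\top(I+W)^{-1}y$. Its partial derivatives are
$$\partial_j\mathcal L=\phi_j^\top(I+W)^{-1}\phi_j-\big(\phi_j^\top(y-\Phi\mu)\big)^2.$$
At a KKT point, all of them are nonnegative. With $v:=\mu-z$ and $\chi:=\Phi^\top\varepsilon$, (G1) then gives $\|\chi-Gv\|_\infty\le\sqrt2$.

Given $\varepsilon$, the entries of $\chi$ are i.i.d. $\mathcal N(0,\|\varepsilon\|^2/N)$. So with high probability, at least $cN$ of them exceed $2$, and $\|\chi\|_4^4\le CN$. The first fact gives $\|Gv\|^2\ge cN$, and hence $\|v\|^2\ge cN$. This is the error bound.

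Let $\mathcal B$ be the support of $v$. If $|\mathcal B|\le3N/4$, then (G2) gives
$$c\|v\|^2\le v^\top Gv\le\|v\|\big(\|\chi_{\mathcal B}\|+\sqrt{2|\mathcal B|}\big)\le C\|v\|\,(|\mathcal B|N)^{1/4}.$$
In either case $|\mathcal B|\ge c'N$ for a constant $c'>0$. Every index of $\mathcal B\setminus\mathcal S$ is active, so it suffices to take $\rho\le c'/2$.

Finally, by Eq. (7), exact EM is the map $\gamma_j^+=\gamma_j-\gamma_j^2\,\partial_j\mathcal L$, and it keeps positive entries positive. At a limit $\hat\gamma$, we get $\partial_j\mathcal L=0$ whenever $\hat\gamma_j>0$. If $\hat\gamma_j=0$ and $\partial_j\mathcal L(\hat\gamma)<0$, the positive sequence $\gamma_j^{(t)}$ would eventually increase, which is impossible. So $\hat\gamma$ is a KKT point. ∎

## Appendix D: Proof of Theorem 2

Part (b) follows from Lemma 7 and (G5). For part (a), we first show that $G$ spreads every approximately sparse vector over nearly all coordinates.

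**Lemma 8.** *For each fixed $\eta\in(0,1)$, there is a $c_\eta>0$ such that the following holds with high probability. For every $v\ne0$ with $\|v\|_1\le c_\eta\sqrt N\|v\|$, all but at most $\eta N$ indices $i$ satisfy $|(Gv)_i|\ge c_\eta\|v\|/\sqrt N$.*

*Proof.* Fix a unit vector $v_0$ with support $\mathcal J$ of size at most $s:=\lceil\sigma N\rceil$, where $\sigma\le\eta/4$. Given $\Phi_{\mathcal J}$, the entries $(Gv_0)_i$ with $i\notin\mathcal J$ are i.i.d. $\mathcal N(0,\|\Phi v_0\|^2/N)$. Suppose that $\|\Phi v_0\|\ge c$, as (G2) guarantees. Then the conditional probability that at least $\eta N/3$ of these entries have magnitude below $2\tau/\sqrt N$ is at most $2^D(C\tau)^{\eta N/3}$. Choose $\tau=\tau(\eta)$ so that this is at most $e^{-N}$.

Next choose a constant $\omega\in(0,1/2)$ so that $(3\omega\|G\|/\tau)^2\le\eta/3$ under (G1). Then choose $\sigma$ so small that the $s$-sparse unit vectors have an $\omega$-net of size at most $(3eD/(\omega s))^s\le e^{N/2}$. With high probability, no net point has $\eta N/3$ small entries off its support.

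A unit vector $v$ with $\|v\|_1\le\omega\sqrt{\sigma N}$ is within $\omega$ of its best $s$-term approximation, and hence within $3\omega$ of a net point $v_0$. At most $\eta N/3$ entries of $G(v-v_0)$ exceed $\tau/\sqrt N$ in magnitude. So at most $s+2\eta N/3\le\eta N$ entries of $Gv$ have magnitude below $\tau/\sqrt N$. Take $c_\eta=\min\{\tau,\omega\sqrt\sigma\}$. ∎

*Proof of Theorem 2(a).* Constants may now also depend on $\rho_0$. By Lemma 1, it suffices to prove $\|\mu-z\|\ge(1-\epsilon)\|z\|$ in every state where Eq. (5) holds for all active $j$. This is clear if $\|\mu\|>2\|z\|$, so assume that $\|\mu\|\le2\|z\|$. Note that $c\beta N\le\|z\|^2\le C\beta N$, and that $\|y\|\le C\|z\|$ because $\beta\ge1$.

Let $\eta,\theta\in(0,1)$ be constants chosen below, and let $\mathcal B:=\{i:\gamma_i\ge\theta\}$. We claim that $|\mathcal B|<3\eta N$.

Suppose not. Then some $j\in\mathcal B$ has $\mu_j^2\le4\|z\|^2/(3\eta N)\le C\beta/\eta$. Let $v:=\Sigma e_j/\Sigma_{jj}$, so that $\|v\|\ge v_j=1$. By Eq. (5) and Lemma 3,
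$$\|v\|_1<2+\frac{\mu_j^2}{\Sigma_{jj}}\le\frac{C\beta}{\eta\theta}\le\frac{Cc_0\sqrt N}{\eta\theta}. \tag{24}$$
For small $c_0$, Lemma 8 applies to $v$. So at least $\eta N$ indices $i\in\mathcal B\setminus\{j\}$ have $|(Gv)_i|\ge c_\eta/\sqrt N$. On the active set, $(G+\Gamma^{-1})v=e_j/\Sigma_{jj}$, which gives $v_i=-\gamma_i(Gv)_i$ at these indices. Therefore
$$\|v\|_1\ge\eta\theta c_\eta\sqrt N.$$
This contradicts Eq. (24) when $c_0$ is small, and the claim follows.

The claim gives $\|z_{\mathcal B}\|\le C\sqrt\eta\,\|z\|$. By Eq. (7), $\|\mu_{\mathcal B^c}\|\le\theta\|\Phi\|\|y\|\le C\theta\|z\|$. Hence
$$\|\mu-z\|\ge\|z_{\mathcal B^c}\|-\|\mu_{\mathcal B^c}\|\ge(1-C\sqrt\eta-C\theta)\|z\|.$$
Choose $\eta$ and $\theta$ with $C\sqrt\eta+C\theta\le\epsilon$, and then choose $c_0$. ∎
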